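# Boosting Asymmetric Classifiers with the Best Asymmetric Factor in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

*In detection tasks a false reject and a false accept have different costs, and boosting algorithms account for this through an asymmetric factor. Hou, Liu and Tan let the factor vary during training and bounded the normalized asymmetric error by a product with one term per round. In this paper we determine the best possible product bounds and then go beyond all of them. Our algorithm calls the weak learner once per round and attains, for all costs simultaneously, the Chernoff bound with the factor chosen in hindsight. The loss consists of a polynomial factor and a term governed by the squared variation of the weak classifiers' error rates. Lower bounds for arbitrary boosting algorithms show that the Chernoff exponent cannot be improved and that the variation term has the right order. Any one prescribed product bound is retained up to a factor of 1.3.*

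## 1 Introduction

Boosting builds an accurate classifier from a sequence of weak ones. For AdaBoost, Freund and Schapire [9] bounded the training error by $\prod_t\sqrt{1-\gamma_t^2}$, where $\gamma_t$ is the margin of the $t$-th weak classifier. Schapire and Singer [16] sharpened each term to a Bhattacharyya coefficient. Freund [8] found the optimal error when the two classes are treated alike and a common margin is known beforehand.

Object detection puts different demands on the False Reject Rate (FRR) and the False Accept Rate (FAR). Viola and Jones [18] met them by weighting the classes unequally. Masnadi-Shirazi and Vasconcelos [13] and Ertekin and Rudin [6] gave the classes different, fixed exponents in the loss; see [11] for a survey. Luo and Schapire [12] controlled the whole margin distribution in one run, but without separating the two error rates of a weak classifier. Recently Bressan *et al.* [1, 2] determined which guarantees on these two rates can be boosted, even when the guarantee is unknown. They did not determine the optimal decay of the error.

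The best asymmetric factor depends on weak classifiers that have not yet been seen. Hou, Liu and Tan [10] therefore tuned it in every round. Their Theorem 1 bounds the normalized asymmetric error by

$$C\prod_{t=1}^T\sqrt{1-\gamma_t^2}\qquad\text{and}\qquad C\prod_{t=1}^T2\big(\sqrt{A_tB_t}+\sqrt{C_tD_t}\big) \tag{1}$$

for weak classifiers with range $[-1,1]$ and $\{-1,1\}$ respectively. Here $A_t,B_t,C_t,D_t$ are the weights of true accepts, false rejects, false accepts and true rejects. The symbol $C$ replaces a factor of at least 1 that depends on the run and is not estimated quantitatively.

In this paper we determine how much can be gained by adapting the factor. We give an algorithm that competes with the best factor in hindsight, and we prove lower bounds of matching order. The algorithm borrows four devices from online learning: the Prod update [3], a tilted mixture over learning rates [7], a large prior weight on a benchmark [15], and the use of the previous round as a forecast [5, 14]. The main new step is the one-round inequality of Lemma 1. The lower bounds build on Freund's idea [8] of making the weak classifiers err independently.

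Section 2 presents the algorithm and the theorems. Section 3 compares them with earlier bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2 Boosting with the Factor Chosen in Hindsight

### 2.1 Asymmetric Error and the Chernoff Bound

The training set consists of samples $x_i$ with labels $\pm1$. As in [10], each class has total initial weight $\frac12$, spread uniformly. Thus $FRR$ is half the fraction of positives rejected, and $FAR$ is half the fraction of negatives accepted. For costs $a\in(0,1)$ and $b=1-a$, the normalized asymmetric error is

$$\varepsilon_a=\frac{a\,FRR+b\,FAR}{\sqrt{ab}}.$$

In each round a *booster* chooses distributions $D^+$ on the positives and $D^-$ on the negatives, and receives a weak classifier $h_t$ with range $[-1,1]$. Its final classifier may be any function of $h_1(x),\dots,h_T(x)$.

Write $\bar h=(1+h)/2$. The *operating point* of $h$ is $z=(p,q)$, where $p=E_{D^+}\bar h$ and $q=E_{D^-}\bar h$. We assume $0<q_t<p_t<1$. This can be arranged by negating $h_t$, shrinking it slightly, or discarding it when $p_t=q_t$. Define

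$$u=\ln\frac pq,\qquad v=\ln\frac{1-q}{1-p},\qquad \alpha=u+v,$$

$$M_s(z)=p^sq^{1-s}+(1-p)^s(1-q)^{1-s}.$$

An *asymmetric factor* $s\in(0,1)$ assigns to a score $F$ the loss $e^{-(1-s)F}$ on positives and $e^{sF}$ on negatives. For one $s$ fixed in advance this is the loss of [6, 13], up to scaling. The argument of [16] then gives $\varepsilon_a\le(a/b)^{s-1/2}\prod_tM_s(z_t)$, and we regard this bound as known. Our target is the Chernoff bound [4]

$$\varepsilon_a^*=\min_{0\le s\le1}\Big(\frac ab\Big)^{s-\frac12}\prod_{t=1}^TM_s(z_t), \tag{2}$$

in which $s$ is chosen after the run.

The distance to this target depends on how the operating point moves. Fix a level $L\ge1$. Let $(\hat u_t,\hat v_t)=(u_{t-1},v_{t-1})$ if $t>1$ and $\alpha_{t-1}\le L$, and let $(\hat u_t,\hat v_t)=(0,0)$ otherwise. With $\hat\alpha_t=\hat u_t+\hat v_t$, the *variation* of the run is

$$V_T=\sum_{t=1}^T(\alpha_t+\hat\alpha_t)^2d_t^2,\qquad d_t=|u_t-\hat u_t|+|v_t-\hat v_t|. \tag{3}$$

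### 2.2 The Algorithm

The algorithm in Figure 1 keeps one score $F_s$ for each factor $s$ in a grid. All scores are linear combinations of the same weak classifiers. It uses the functions

$$\Psi_s(\beta,z)=-\frac{\ln(1-p+pe^{-(1-s)\beta})}{1-s}-\frac{\ln(1-q+qe^{s\beta})}{s},$$

$$\xi_s(z)=\frac{e^{(1-s)v}-e^{-(1-s)u}}{(1-s)M_s(z)},\qquad \eta_s(z)=\frac{e^{su}-e^{-sv}}{sM_s(z)}.$$

The first measures the progress of factor $s$ under a step $\beta$. The other two measure how the best progress responds to changes in $p$ and $q$.

---

**Algorithm: Hindsight Asymmetric Boosting**

**Input:** Labelled samples, an anchor $r\in(0,1)$, a level $L\ge1$, an integer $J\ge3$ and a rate $\kappa>0$.

**Initialize:** $S=\{r\}\cup\{\frac1J,\dots,\frac{J-1}J\}$ and $F_s=0$ for $s\in S$. Set $W_r=e^{-\kappa}$, and $W_s=(1-e^{-\kappa})/(|S|-1)$ for $s\ne r$.

For $t=1,\dots,T$:

1. For each $s$, form the distributions $D_s^+(i)\propto e^{-(1-s)F_s(x_i)}$ on positives and $D_s^-(i)\propto e^{sF_s(x_i)}$ on negatives.
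2. If $t>1$ and $\alpha_{t-1}\le L$, set $c_s^+=\xi_s(z_{t-1})/\xi_r(z_{t-1})$ and $c_s^-=\eta_s(z_{t-1})/\eta_r(z_{t-1})$. Otherwise set $c_s^\pm=1$.
3. Call the weak learner once with $D^\pm\propto\sum_sW_sc_s^\pm D_s^\pm$, giving each class weight $\frac12$. Let $z_t$ be the operating point of $h_t$ under $D^\pm$, and $z_{t,s}$ its operating point under $D_s^\pm$.
4. For each $s$, set $F_s\leftarrow F_s+\beta\bar h_t$, where $\beta$ maximizes the concave function $\Psi_s(\beta,z_{t,s})$ over $|\beta|\le\alpha_t+4$.
5. For each $s$, set $W_s\leftarrow W_s(1-\kappa\Lambda_{t,s})$, where
$$\Lambda_{t,s}=c_s^+\xi_r(z_t)(p_{t,s}-p_t)-c_s^-\eta_r(z_t)(q_{t,s}-q_t).$$

**Output:** Given any cost $a$, the classifier with least $\varepsilon_a$ among the rules "accept if $F_s(x)\ge\theta$", for $s\in S$ and $\theta\in\mathbb R$.

---

**Figure 1. Hindsight Asymmetric Boosting. Training does not use the cost $a$.**

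The next theorem bounds its error for an arbitrary weak learner.

**Theorem 1** *There are $\kappa,K>0$, depending only on $r$ and $L$, such that the algorithm of Figure 1 satisfies, for every $T$ and every $a\in(0,1)$,*

$$\varepsilon_a\le\min_{s\in S}\;C_s\,e^{Ks(1-s)(s-r)^2V_T}\Big(\frac ab\Big)^{s-\frac12}\prod_{t=1}^TM_s(z_t), \tag{4}$$

*where $C_r=e^{1/4}<1.3$ and $C_s=J^K$ for $s\neq r$. If $J^2\ge\sum_t\alpha_t^2$, then also*

$$\varepsilon_a\le2J^Ke^{KV_T}\,\varepsilon_a^*. \tag{5}$$

If all $\alpha_t\le L$, we may take $J$ of order $\sqrt T$. Then $\varepsilon_a\le e^{o(T)}\varepsilon_a^*$ whenever the operating point converges inside the unit square or switches $o(T)$ times.

For an arbitrary run, (3) gives $V_T\le16\sum_t\alpha_t^4$. Hence $\alpha_t=O(t^{-1/4})$ already implies $\varepsilon_a\le T^{O(1)}\varepsilon_a^*$, however erratic the weak learner is.

### 2.3 Optimality

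The following lower bounds hold for every booster, even one that knows $a$ and $T$. A *run* means a finite training set together with answers of the weak learner.

**Theorem 2** *Fix $a\in(0,1)$ and a booster.*

*(a) For any $z_1,\dots,z_T$ with all $\alpha_t\le L$, there is a run with these operating points on which*

$$\varepsilon_a\ge\tfrac14e^{-10L}\,T^{-1/2}\,\varepsilon_a^*.$$

*(b) Suppose the booster guarantees $\varepsilon_a\le e^{o(T)}\prod_tZ(z_t)$ uniformly over all runs, for some positive function $Z$. Then there is a single $r\in(0,1)$ with $Z(z)\ge M_r(z)$ for all $z$.*

*(c) There are absolute constants $c,C,\gamma_0>0$ with the following property. For $0<\Delta\le\gamma\le\gamma_0$ and all large $T$, there is a run with all $\alpha_t\le1$ on which*

$$V_T\le C\gamma^2\Delta^2T\qquad\text{and}\qquad\varepsilon_a\ge e^{c\gamma^2\Delta^2T}\varepsilon_a^*.$$

*In the first half of this run $p_t-q_t\in\{\gamma,\gamma+\Delta\}$, and afterwards the operating point changes at most twice.*

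By (a), the bound (5) is optimal up to a polynomial factor on every sequence with $\alpha_t\le L$ and $V_T=O(\ln T)$. By (c), the term $KV_T$ in (5) can be improved only in its constant.

By (b), tuning the factor from round to round cannot give a better product bound than some fixed factor $r$ gives. With that $r$ as anchor, (4) is never larger than $1.3\,(a/b)^{r-1/2}\prod_tZ(z_t)$. Moreover, (5) is exponentially smaller whenever $z_t$ converges to an operating point $z$ with $\alpha<L$ at which $r$ does not minimize $M_s(z)$. In this sense Theorem 1 improves on every valid product bound.

## 3 Comparisons

Different algorithms generate different weights, so we compare the bounds as functions of the same operating points. Take $r=\frac12$. With balanced classes the ordinary margin is $\gamma_t=p_t-q_t$. The term $s=r$ of (4) and the Cauchy–Schwarz inequality give

$$\varepsilon_a\le1.3\prod_tM_{1/2}(z_t)\le1.3\prod_t\sqrt{1-\gamma_t^2}.$$

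The first product is that of Schapire and Singer [16]. The last expression has the form of the first bound in (1), with an absolute constant.

For the second bound in (1), the update given by Eq. (28) of [10] multiplies the total positive weight by $2\sqrt{p_t(1-p_t)}$ and the total negative weight by $2\sqrt{q_t(1-q_t)}$. Therefore

$$\prod_t2\big(\sqrt{A_tB_t}+\sqrt{C_tD_t}\big)=\frac12\prod_t2\sqrt{p_t(1-p_t)}+\frac12\prod_t2\sqrt{q_t(1-q_t)}.$$

The requirement $\frac12\le a_t<1$ of [10] means $p_t\ge1-q_t>\frac12$. Since $M_{1/2}$ decreases in $p$ for $p>q$, this gives $2\sqrt{q_t(1-q_t)}\ge M_{1/2}(z_t)$. So the single term $s=r$ of (4) is at most 2.6 times that product.

Table 1 shows the gain for a constant operating point. For its last two rows, $a/b$ is chosen so that the bound on $FAR$ is a fixed constant. Factor $s$ then gives $FRR$ the exponent $-\frac1s\ln M_s$, which tends to $(1-q)v-qu$ as $s\to0$. The fixed factor needed to approach an optimal entry changes with the operating point and with the goal. Our algorithm is told neither.

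| Operating point $(p,q)$ | (0.6, 0.4) | (0.9, 0.4) | (0.99, 0.4) |
|---|---|---|---|
| $\varepsilon_a$: second product in (1) | 0.020 | 0.020 | 0.020 |
| $\varepsilon_a$: first product in (1), $\gamma=p-q$ | 0.020 | 0.144 | 0.214 |
| $\varepsilon_a$: Schapire–Singer | 0.020 | 0.168 | 0.347 |
| $\varepsilon_a$: Theorem 1 | 0.020 | 0.170 | 0.370 |
| FRR at fixed FAR: Schapire–Singer | 0.041 | 0.337 | 0.694 |
| FRR at fixed FAR: Theorem 1 | 0.081 | 0.751 | 2.094 |

**Table 1. Guaranteed error exponents per round as $T\to\infty$, with $L=6$ and $J=\lceil L\sqrt T\rceil$. Larger is better.**

## 4 Conclusions

One boosting run can serve all costs and compete with the best asymmetric factor in hindsight. When the weak classifiers vary slowly, its error exponent is the best that any booster can guarantee. In general the loss in the exponent is at most proportional to the variation $V_T$, and a loss of this order is unavoidable. Like the theorem of [10], these results concern training error. We have not optimized $\kappa$ and $K$ or tested the algorithm on data.

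## Appendix

### A.1 Preliminary identities

Let $g_s(z)=-\ln M_s(z)/(s(1-s))$. We have

$$M_s=pe^{(s-1)u}+(1-p)e^{-(s-1)v}=qe^{su}+(1-q)e^{-sv}. \tag{6}$$

At $\beta=\alpha$ the arguments of the logarithms in $\Psi_s(\beta,z)$ are $e^{-(1-s)v}M_s$ and $e^{sv}M_s$. Hence $\Psi_s(\alpha,z)=g_s(z)$.

For any $z'=(p',q')\in[0,1]^2$ put

$$A=\xi_s(z)(p'-p),\quad B=-\eta_s(z)(q'-q),\quad X=1-(1-s)A,\quad Y=1-sB.$$

Then $X$ and $Y$ are the ratios of those arguments at $z'$ and at $z$. So $X,Y\in[e^{-\alpha},e^\alpha]$, and

$$\Psi_s(\alpha,z')=g_s(z)-\frac{\ln X}{1-s}-\frac{\ln Y}s. \tag{7}$$

Let $\tau_\lambda(p)=pe^\lambda/(1-p+pe^\lambda)$. Its derivative in $p$ lies in $[e^{-|\lambda|},e^{|\lambda|}]$, and

$$\partial_\beta\Psi_s(\beta,z')=\tau_{-(1-s)\beta}(p')-\tau_{s\beta}(q'),\qquad-\tfrac14\le\partial_\beta^2\Psi_s\le0. \tag{8}$$

The first derivative vanishes at $(\beta,z')=(\alpha,z)$. Together with (7) and $\Psi_s(0,\cdot)=0$, this gives $\partial_pg_s=\xi_s$ and $0\le g_s\le\alpha^2/8$. Differentiating (6) gives

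$$\partial_s^2\ln M_s=\alpha^2w(1-w),\qquad w=\tau_{s\alpha}(q)\in[q,p]. \tag{9}$$

Let $I_\lambda$ be the mean of $e^{\lambda y}$ over $y\in[-v,u]$, that is,

$$I_\lambda=e^{\lambda(u-v)/2}\,\frac{\sinh(\lambda\alpha/2)}{\lambda\alpha/2}. \tag{10}$$

Define $\phi_s^+=\ln(I_{s-1}/M_s)$ and $\phi_s^-=\ln(I_s/M_s)$, so that $\xi_s=\alpha e^{\phi_s^+}$ and $\eta_s=\alpha e^{\phi_s^-}$. By (6), $M_s$ is an average of $e^{(s-1)y}$, and also of $e^{sy}$, over points of $[-v,u]$. The derivatives $\partial_\lambda\ln I_\lambda$ and $\partial_s\ln M_s$ lie in $[-v,u]$. Therefore

$$|\phi_s^+|\le(1-s)\alpha,\qquad|\phi_s^-|\le s\alpha,\qquad|\partial_s\phi_s^\pm|\le\alpha. \tag{11}$$

Finally, (6) gives $M_s=e^{-sv}+qs\alpha I_s$. Eliminating $q$ by $M_1=1$ yields

$$M_s=e^{-sv}+s(1-e^{-v})I_s/I_1.$$

So $\phi_s^\pm$ is a smooth function of $(s,u,v)$ on $[0,1]\times[0,\infty)^2$, boundary included, and it vanishes at $u=v=0$. In both cases of step 2, $\ln c_s^\pm$ is thus the value of $\phi_s^\pm-\phi_r^\pm$ at $(\hat u_t,\hat v_t)$.

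### A.2 Proof of Theorem 1

Fix a round and a factor $s$, and drop the index $t$. Write $z'=z_{t,s}$, $\Lambda=\Lambda_{t,s}$ and $\Gamma=\max_{|\beta|\le\alpha+4}\Psi_s(\beta,z')$.

**Lemma 1** *There are $\kappa,K>0$, depending only on $r$ and $L$, such that $\kappa\Lambda\le\frac12$ and*

$$\Gamma\ge g_s(z)-\frac1\kappa\ln(1-\kappa\Lambda)-K(s-r)^2(\alpha+\hat\alpha)^2d^2. \tag{12}$$

*Proof.* By (11), $c_s^\pm\le e^L$. Positivity of $X$ and $Y$ for the factor $r$ gives $\xi_r(p'-p)\le\frac1{1-r}$ and $-\eta_r(q'-q)\le\frac1r$. So $\Lambda\le e^L/(r(1-r))$, and $\kappa\Lambda\le\frac12$ for small $\kappa$.

Define the forecast errors

$$\mu^\pm=(\phi_s^\pm-\phi_r^\pm)(\hat u,\hat v)-(\phi_s^\pm-\phi_r^\pm)(u,v).$$

Then

$$\Lambda=e^{\mu^+}A+e^{\mu^-}B,\qquad|\mu^\pm|\le|s-r|(\alpha+\hat\alpha). \tag{13}$$

*Case 1: $\alpha\le2L$.* Here $C$ denotes constants depending only on $L$. The mixed second derivatives of $\phi^+$ are bounded on the compact convex set $0\le s\le1$, $u,v\ge0$, $u+v\le2L$. Hence $|\mu^+|\le C|s-r|d$.

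By (10), $\phi_s^+-\phi_s^-$ equals $-(u-v)/2$ plus a smooth function of $(s,\alpha^2)$. The first term does not involve $s$ and cancels in $\mu^+-\mu^-$. So $|\mu^+-\mu^-|\le C|s-r|\,|\alpha^2-\hat\alpha^2|$. Together these give

$$\chi:=\alpha|\mu^+|+|\mu^+-\mu^-|\le C|s-r|(\alpha+\hat\alpha)d. \tag{14}$$

Let $R=\Gamma-g_s(z)-A-B$ and $\delta=\partial_\beta\Psi_s(\alpha,z')\in[-1,1]$. The step $\beta=\alpha+4\delta$ is allowed, so (8) gives $\Gamma\ge\Psi_s(\alpha,z')+2\delta^2$. Now use (7) and the inequality $-\ln X\ge1-X+\frac12e^{-2\alpha}(1-X)^2$, and the same inequality for $Y$. We obtain

$$R\ge2\delta^2+\tfrac12e^{-4L}\big[(1-s)A^2+sB^2\big]. \tag{15}$$

Since $\partial_\beta\Psi_s(\alpha,z)=0$, the mean value theorem with (8) and (11) gives $\alpha\delta=m_1A+m_2B$, where $|\ln m_1|\le2(1-s)\alpha$ and $|\ln m_2|\le2s\alpha$. Hence

$$|A+B|\le\alpha|\delta|+C\alpha\big[(1-s)|A|+s|B|\big]\le C\alpha\sqrt R.$$

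One of $s$ and $1-s$ is at least $\frac12$, so (15) bounds one of $|A|,|B|$ by $C\sqrt R$. The last display then bounds the other in the same way. By (13) we get $\Lambda^2\le CR$, and

$$|\Lambda-A-B|=\big|(e^{\mu^+}-1)(A+B)+(e^{\mu^-}-e^{\mu^+})B\big|\le C\chi\sqrt R\le\tfrac12R+C\chi^2.$$

For $\kappa$ small in terms of $L$, it follows that

$$\Gamma-g_s(z)=A+B+R\ge\Lambda+\tfrac12R-C\chi^2\ge\Lambda+\kappa\Lambda^2-C\chi^2.$$

Since $-\ln(1-y)\le y+y^2$ for $y\le\frac12$, this and (14) prove (12).

*Case 2: $\alpha>2L$.* Put $\rho=\frac12\min(r,1-r)$, and fix $\kappa\le\rho/8$ satisfying the earlier requirements. Constants may now depend on $r$ and $L$. Since $d\ge\alpha-\hat\alpha\ge\alpha/2$, it is enough to prove (12) with the error term $C(s-r)^2\alpha^4$.

Suppose first that $|s-r|\alpha\ge\rho$. As $\Gamma\ge0$ and $\alpha>2$,

$$g_s(z)-\frac1\kappa\ln(1-\kappa\Lambda)-\Gamma\le\frac{\alpha^2}8+\frac{\ln2}\kappa\le C\alpha^2\le C(s-r)^2\alpha^4.$$

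Suppose next that $|s-r|\alpha<\rho$. Then $s,1-s\ge\rho$ and $|\mu^\pm|\le2|s-r|\alpha\le\frac12$. Set

$$\omega_1=\frac\kappa{1-s},\quad\omega_2=\frac\kappa s,\quad\omega_0=1-\omega_1-\omega_2,\quad\zeta=\frac{\omega_1(e^{\mu^+}-1)+\omega_2(e^{\mu^-}-1)}{\omega_0}.$$

Here $\omega_1,\omega_2\le\frac18$ and $|\zeta|\le\frac12$. By (13),

$$1-\kappa\Lambda=\omega_1e^{\mu^+}X+\omega_2e^{\mu^-}Y+\omega_0(1-\zeta).$$

Concavity of the logarithm gives

$$\ln(1-\kappa\Lambda)\ge\omega_1\ln X+\omega_2\ln Y+\big[\omega_1\mu^++\omega_2\mu^--\omega_0(\zeta+\zeta^2)\big].$$

The terms of first order in $\mu^\pm$ cancel in the bracket, so it is at least $-C(s-r)^2\alpha^2$. By (7), $\omega_1\ln X+\omega_2\ln Y\ge-\kappa(\Gamma-g_s(z))$. Dividing by $\kappa$ completes the proof. ∎

We now prove the theorem. By step 3,

$$\sum_sW_sc_s^+(p_{t,s}-p_t)=\sum_sW_sc_s^-(q_{t,s}-q_t)=0,$$

so $\sum_sW_s\Lambda_{t,s}=0$. The weights $W_s$ therefore keep total 1, and they stay positive by Lemma 1. If $\nu_s$ is the initial value of $W_s$, then

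$$\sum_t\ln(1-\kappa\Lambda_{t,s})\le\ln(1/\nu_s). \tag{16}$$

Let $U^+$ be the mean of $e^{-(1-s)F_s}$ over the positives, and $U^-$ the mean of $e^{sF_s}$ over the negatives. Put

$$G=-\frac{\ln U^+}{1-s}-\frac{\ln U^-}s.$$

Initially $G=0$. Since $e^{\lambda\bar h}\le1-\bar h+\bar he^\lambda$, step 4 raises $G$ by at least $\Gamma$. Summing (12) and using (16), we have after $T$ rounds

$$G\ge\sum_tg_s(z_t)-\frac1\kappa\ln\frac1{\nu_s}-K(s-r)^2V_T. \tag{17}$$

The rule $F_s\ge\theta$ has $FRR\le\frac12e^{(1-s)\theta}U^+$ and $FAR\le\frac12e^{-s\theta}U^-$. Taking $e^\theta=bU^-/(aU^+)$ gives

$$\varepsilon_a\le\frac{(aU^+)^s(bU^-)^{1-s}}{\sqrt{ab}}=\Big(\frac ab\Big)^{s-\frac12}e^{-s(1-s)G}.$$

With (17), this is (4) with the factor $\nu_s^{-s(1-s)/\kappa}$ in place of $C_s$. For $s=r$ this factor is at most $e^{1/4}$. Otherwise $\nu_s\ge(1-e^{-\kappa})/J$, so it is at most $J^K$ after enlarging $K$.

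For (5), let

$$f(s)=\big(s-\tfrac12\big)\ln\frac ab+\sum_t\ln M_s(z_t), \tag{18}$$

so that $\varepsilon_a^*=\min_{[0,1]}e^f$. If the minimum is at 0 or 1, then accepting or rejecting all samples has error $\varepsilon_a^*/2$. Otherwise $f'$ vanishes at the minimizer, which is within $1/J$ of some $s\in S$. By (9), $f''\le\frac14\sum_t\alpha_t^2\le J^2/4$. Hence $f(s)\le\min f+\frac18$, and (4) implies (5). ∎

### A.3 Proof of Theorem 2

We first record a standard change-of-measure estimate.

**Lemma 2** *Let $P$ and $Q$ be the laws of $T$ independent bits with means $p_t$ and $q_t$ respectively, where all $\alpha_t\le L$. With $f$ as in (18), every $s\in[0,1]$ satisfies*

$$\frac1{\sqrt{ab}}\sum_{\omega\in\{0,1\}^T}\min\big(aP(\omega),bQ(\omega)\big)\ge e^{-10L}\,T^{-1/2}\,e^{f(s)-|f'(s)|}.$$

*If $s$ minimizes $f$ on $[0,1]$, the term $|f'(s)|$ may be omitted.*

*Proof.* Let $\Theta=\ln(aP/bQ)$, and take expectations under the product law proportional to $P^sQ^{1-s}$. The left side equals $e^{f(s)}E\min(e^{(1-s)\Theta},e^{-s\Theta})$, and $E\Theta=f'(s)$.

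Write $\Theta_0=\Theta-E\Theta$. The minimum inside the expectation is at least $e^{-|f'(s)|-|\Theta_0|}$. At a minimizer of $f$, either $f'(s)=0$, or $s=0$ and $f'(s)\ge0$, or $s=1$ and $f'(s)\le0$. In each of these cases the minimum is at least $e^{-|\Theta_0|}$.

It remains to show $Ee^{-|\Theta_0|}\ge e^{-10L}T^{-1/2}$. The variable $\Theta_0$ is a sum of independent centered terms bounded by $L$, with variance $\sigma^2\le TL^2/4$. If $\sigma\le10L$, Jensen's inequality suffices.

Otherwise we use the Berry–Esseen theorem [17]. It states that the distribution function of $\Theta_0/\sigma$ differs from the standard normal one by at most $\sigma^{-3}$ times the sum of the third absolute moments of the terms. Here that is at most $L/\sigma$. The normal density exceeds 0.24 on $[-1,1]$, so

$$\Pr(|\Theta_0|\le10L)\ge(4.8-2)L/\sigma\ge T^{-1/2}.\qquad∎$$

**The weak learner.** Fix a large integer $k$. The training set consists of one or two *blocks*, each with $k^T$ positives and $k^T$ negatives. In every round the learner gives each sample a bit. A *cell* is the set of samples with a given block, label and sequence of earlier bits.

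For each block the learner picks rates $(p,q)$ that are multiples of $1/k$. It gives bit 1 to the heaviest fraction $p$ of every positive cell and to the lightest fraction $q$ of every negative cell. This is possible because cell sizes after $t$ rounds are multiples of $k^{T-t}$. Within a block, the weighted mean of the bit is at least $p$ on positives and at most $q$ on negatives.

Let $p^\circ,q^\circ$ be the means of the bit under $D^+,D^-$. We will always have $q^\circ\le q_t<p_t\le p^\circ$ for the desired operating point $z_t$. The learner returns

$$\bar h_t=q_t+\frac{p_t-q_t}{p^\circ-q^\circ}\,(\text{bit}-q^\circ).$$

This function has range in $[0,1]$ and operating point exactly $z_t$, and it depends on a sample only through its bit.

At the end, the bits of a uniformly drawn positive or negative of a block have product laws $P$ and $Q$, with the rates chosen for that block. The final classifier is a function of the bits. With $n$ blocks, each block therefore gives

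$$\varepsilon_a\ge\frac1{2n\sqrt{ab}}\sum_\omega\min\big(aP(\omega),bQ(\omega)\big). \tag{19}$$

**Part (a).** Use one block. Round each $p_t$ up and each $q_t$ down to a multiple of $1/k$. For large $k$, every outcome keeps at least half of its unrounded probability under both laws. Now apply (19), and Lemma 2 for the unrounded laws.

**Part (b).** Take finitely many operating points $z^i$ and use them with rational frequencies $\lambda_i$. Letting $T\to\infty$ in (a) gives

$$\min_{0\le s\le1}\sum_i\lambda_i\ln\frac{M_s(z^i)}{Z(z^i)}\le0.$$

By continuity this holds for every probability vector $\lambda$. The sum is linear in $\lambda$ and convex in $s$. The minimax theorem therefore gives one $s$ with $M_s(z^i)\le Z(z^i)$ for all $i$.

The closed sets $\{s\in[0,1]:M_s(z)\le Z(z)\}$ thus have the finite intersection property, so they share a point $r$. If $r\in\{0,1\}$, then $Z\ge1\ge M_{1/2}$, and we take $r=\frac12$ instead.

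**Part (c).** Let $z^*=(\frac23,\frac12)$, for which $\alpha=\ln2$. At $s=\frac12$,

$$\partial_sM_s(z^*)=\frac{\ln(4/3)}{\sqrt3}-\frac{\ln(3/2)}{\sqrt6}>0.$$

Fix $0<s_1<s_2<\frac12$ at which this derivative is still positive. All constants below are absolute. We use two blocks and take $k$ divisible by 12. The learner first makes some block $j$ fall behind at the factor $s_j$, and then makes $s_j$ the relevant factor for the cost $a$.

*First phase.* For $\lfloor T/2\rfloor$ rounds both blocks have $q=\frac14$. Define $\pi^*(z)=\xi_{s_1}/(\xi_{s_1}+\xi_{s_2})$. Along $z=(\frac14+w,\frac14)$ we have $u=4w+O(w^2)$, $v=\frac43w+O(w^2)$ and $\ln M_s=O(w^2)$. By (10), the smooth function $\ln(\xi_{s_2}/\xi_{s_1})$ equals $\frac43(s_2-s_1)w+O(w^2)$. For small $\gamma_0$, the values of $\pi^*$ at $w=\gamma$ and $w=\gamma+\Delta$ therefore differ by at least $2c_1\Delta$.

Let $\pi$ be the weight that the booster's $D^+$ gives to block 1. The learner chooses $z_t$ among these two points so that $|\pi^*(z_t)-\pi|\ge c_1\Delta$. It uses the block rates

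$$z_t^{(1)}=\big(p_t+(1-\pi)\delta,\tfrac14\big),\qquad z_t^{(2)}=\big(p_t-\pi\delta,\tfrac14\big),$$

whose first coordinates have weighted mean $p_t$. The functions $g_{s_j}$ are smooth near $(\frac14,\frac14)$, and $\partial_pg_s=\xi_s$. Taylor's theorem gives

$$\sum_{j=1}^2\big[g_{s_j}(z_t^{(j)})-g_{s_j}(z_t)\big]\le\delta\,(\xi_{s_1}+\xi_{s_2})(\pi^*-\pi)+C_1\delta^2.$$

Since $4\gamma\le\alpha_t\le1$, (11) gives $\xi_{s_j}\ge\gamma$. Choose $\delta$ with sign opposite to $\pi^*-\pi$ and $|\delta|=c_2\gamma\Delta\le\gamma/2$, where $c_2$ is small. The right side is then at most $-2c_3\gamma^2\Delta^2$. Round the positive rates up to multiples of $1/k$. For large $k$ the left side remains at most $-c_3\gamma^2\Delta^2$.

Summing over the phase, some block $j$ satisfies

$$\sum_t\ln M_{s_j}(z_t^{(j)})\ge\sum_t\ln M_{s_j}(z_t)+c_4\gamma^2\Delta^2T. \tag{20}$$

*Second phase.* Let $f_j$ be the function (18) formed from the rates of block $j$ in the rounds played so far. By (9) and $M_0=M_1=1$, each round of the first phase has

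$$\partial_s\ln M_s=\alpha^2\big[\tfrac3{16}(s-\tfrac12)+O(\gamma)\big],$$

with $\alpha$ of order $\gamma$. For small $\gamma_0$ and large $T$, the first phase thus ends with $-C_2\gamma^2T\le f_j'(s_j)<0$.

The learner now uses $z^*$ on both blocks. Each such round raises $f_j'(s_j)$ by a fixed amount in $(0,1]$. If $\gamma_0$ is small, $f_j'(s_j)$ enters $[0,1]$ within $T/2$ rounds. In all remaining rounds the learner uses $(\frac12+\frac1k,\frac12)$ on both blocks, with $k$ so large that $\alpha\le1/T$ there.

At the end $|f_j'(s_j)|\le2$. Inequality (20) still holds, because the second phase adds the same terms to both sides. By (19) and Lemma 2 with $L=1$,

$$\varepsilon_a\ge\tfrac14e^{-12}T^{-1/2}e^{f_j(s_j)}\ge\tfrac14e^{-12}T^{-1/2}e^{c_4\gamma^2\Delta^2T}\varepsilon_a^*.$$

In the first phase $\alpha_t=O(\gamma)$, and $d_t=O(\Delta)$ for $t>1$. The first round and the at most two later changes add $O(1)$ to $V_T$. Hence $V_T=O(\gamma^2\Delta^2T+1)$, and both claims follow for large $T$. ∎
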